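\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{On the number of allies needed to control payoffs in repeated potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero-determinant strategy imposes a linear relation on the long-run payoffs of a repeated game, whatever the other players do.
Such a strategy is known to exist in every non-trivial two-player potential game, and the case of more players was left open.
Here we determine, up to a constant factor, how many players can be controlled by the rest in the worst case.
We consider finite $N$-player potential games in which each interaction potential involves at most $r$ players ($2\leq r\leq N$) and no payoff relation holds identically, repeated with perfect monitoring and without discounting.
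We first prove that every such game has an alliance which leaves $\max\{1,\lfloor N/(2r^2)\rfloor\}$ players outside and enforces a linear payoff relation by independent memory-one strategies.
Next, we construct games of this class, with large action sets, in which no independently randomizing alliance with more than $\max\{2,\lceil 72N/r^2\rceil\}$ outsiders enforces any linear payoff relation, even with unlimited memory.
For $r=2$ the exact number is $\lfloor N/2\rfloor$.
We also characterize the interaction structures which guarantee a zero-determinant strategy for a single player.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Press and Dyson found that a player of the repeated prisoner's dilemma can fix a linear relation between the two long-run payoffs while remembering only the last round \cite{PreDys2012}.
Strategies of this kind are called zero-determinant (ZD) strategies.
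They were later constructed in multi-player social dilemmas \cite{HWTN2014,PHRT2015}, in games with continuous actions \cite{McAHau2016}, and in Cournot oligopoly \cite{UYI2025}.
Because one player has little influence in a large group, Hilbe, Wu, Traulsen and Nowak introduced ZD alliances, and studied how their power grows with their size in symmetric two-action social dilemmas \cite{HWTN2014}.

For a given game and a given relation, the existence problem is well understood.
Ueda obtained a necessary and sufficient condition for ZD strategies \cite{Ued2022b}.
Dimou and McAvoy obtained one for arbitrary strategies \cite{DimMcA2025}, and pure strategies have been treated in stochastic games with deterministic transitions \cite{Ued2026b}.
These criteria, however, do not say in which classes of games some relation is guaranteed to be enforceable, or how many players must act together to enforce it.

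A guarantee of this type is known for potential games.
Extending a result for symmetric games \cite{Ued2022}, Ueda proved that one of the players has a ZD strategy in every non-trivial two-player potential game \cite{Ued2023}.
The same paper shows that ZD strategies can be realized by one-dimensional transition probability.
It closes by asking whether the existence theorem extends to $N>2$ players, and in which situations the one-dimensional realization is needed.

In this paper we answer the first question, and the one-dimensional realization is one of our tools.
We consider finite games in which no linear payoff relation holds identically, with perfect monitoring and no discounting.
For $N>2$ a single player need not have any control, so we ask how many players can be left outside a suitably chosen controlling alliance.
The answer depends on the largest number $r$ of players in one interaction potential.
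Let $k_{\mathrm{ZD}}(N,r)$ be the number of outsiders which a ZD alliance can be guaranteed to control in every such game.
Let $k_{\mathrm{all}}(N,r)$ be the corresponding number when the allies use arbitrary behavior strategies, with unlimited memory and independent randomization.
For $2\leq r\leq N$, we prove
\begin{align}
 \max\left\{1,\left\lfloor \frac{N}{2r^2}\right\rfloor\right\} \leq k_{\mathrm{ZD}}(N,r)\leq k_{\mathrm{all}}(N,r)\leq \max\left\{2,\left\lceil \frac{72N}{r^2}\right\rceil\right\}.
 \label{eq:law}
\end{align}
Thus the guaranteed number falls as the inverse square of $r$, and longer memory improves it by at most a constant factor.
At the two ends we find exact values: both numbers equal $\lfloor N/2\rfloor$ for $r=2$, and $k_{\mathrm{ZD}}=1$ for $r^2\geq 18N$.
In particular, the two-player theorem does extend to all $N$ in the form that some player can be controlled by all the others together.
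The lower bounds need no symmetry and hold for any numbers of actions.
The games giving the upper bounds have large action sets.

Section \ref{sec:preliminaries} fixes the setting.
Section \ref{sec:realization} shows how allies realize a ZD strategy without shared randomness.
Sections \ref{sec:existence} and \ref{sec:nonexistence} prove the lower and upper bounds, respectively.
Section \ref{sec:single} determines the interaction structures on which a single ZD player always exists.
Section \ref{sec:discussion} treats secret correlation and related work, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Repeated games}
Let $\mathcal{N}=\{1,\dots,N\}$ with $N\geq 2$ be the set of players.
Player $j$ has a finite action set $A_j$ and a payoff $s_j:\mathcal{A}\to\mathbb{R}$, where $\mathcal{A}:=\prod_j A_j$.
For $S\subseteq\mathcal{N}$ we write $A_S:=\prod_{j\in S}A_j$ and $a_S:=(a_j)_{j\in S}$.
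For a function $f$ on a finite set, $\osc f:=\max f-\min f$.

The game is repeated infinitely often, and each action profile $\bm{a}^{(t)}$ is observed by everyone after round $t$.
A behavior strategy assigns a mixed action to each history.
Given the history, the players randomize independently.

An \emph{alliance} is a non-empty proper subset $C$ of $\mathcal{N}$.
Its members are \emph{allies}, and the members of $O:=\mathcal{N}\setminus C$ are \emph{outsiders}.
The alliance \emph{enforces} $B:\mathcal{A}\to\mathbb{R}$ if the allies have behavior strategies such that
\begin{align}
 \lim_{T\to\infty}\frac{1}{T}\sum_{t=1}^T\mathbb{E}\left[B\left(\bm{a}^{(t)}\right)\right]=0
 \label{eq:enforce}
\end{align}
for all strategies of the outsiders.
A \emph{payoff relation} is a function
\begin{align}
 B=\alpha_0+\sum_{j=1}^N\alpha_j s_j, \qquad (\alpha_1,\dots,\alpha_N)\neq\bm{0}.
\end{align}
A game is \emph{non-degenerate} if no payoff relation is identically zero.
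This excludes relations which hold without anyone enforcing them.

\subsection{Zero-determinant alliances}
\begin{definition}
\label{def:ZD}
Let $B$ be not identically zero.
An alliance $C$ is a \emph{ZD alliance} controlling $B$ if there are memory-one strategies $T_j(a_j|\bm{a}')$ $(j\in C)$ and a function $c:A_C\to\mathbb{R}$ such that
\begin{align}
 \sum_{a_C}c(a_C)\prod_{j\in C}T_j(a_j|\bm{a}')-c(a'_C)=B(\bm{a}')\quad(\forall\bm{a}'\in\mathcal{A}).
 \label{eq:ZD}
\end{align}
\end{definition}
For $|C|=1$ this is the usual definition of a ZD strategy \cite{Ued2023}.
Summing Eq. (\ref{eq:ZD}) over rounds gives
\begin{align}
 \sum_{t=1}^T\mathbb{E}\left[B\left(\bm{a}^{(t)}\right)\right]=\mathbb{E}\left[c\left(a_C^{(T+1)}\right)\right]-\mathbb{E}\left[c\left(a_C^{(1)}\right)\right],
\end{align}
which is bounded by $\osc c$ in absolute value \cite{Ued2026a}.
Hence a ZD alliance enforces $B$.

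\subsection{Potential games}
A game is an exact potential game if one function $\Phi$ reproduces every payoff difference that a player obtains by changing only her own action \cite{MonSha1996}.
We use the following representation.
\begin{proposition}[\cite{Ui2000}]
A game is an exact potential game if and only if there are interaction potentials $\phi_S:A_S\to\mathbb{R}$ $(S\subseteq\mathcal{N})$ with
\begin{align}
 s_j(\bm{a})=\sum_{S\ni j}\phi_S(a_S)\quad(\forall j,\ \forall\bm{a}).
 \label{eq:Ui}
\end{align}
\end{proposition}

\begin{definition}
A function on a product set has \emph{order} at most $r$ if it is a sum of functions each depending on at most $r$ coordinates.
A game is an \emph{$r$-body potential game} if it has a representation (\ref{eq:Ui}) with $\phi_S=0$ whenever $|S|>r$.
\end{definition}
Every potential game is $N$-body, and the payoffs of an $r$-body potential game have order at most $r$.
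Note that $r$ restricts the payoffs, including externalities, and not only $\Phi$.

\begin{definition}
For $2\leq r\leq N$, $k_{\mathrm{ZD}}(N,r)$ is the largest $k$ such that every non-degenerate $N$-player $r$-body potential game has a ZD alliance with at least $k$ outsiders controlling some payoff relation.
The number $k_{\mathrm{all}}(N,r)$ is defined in the same way, for alliances enforcing some payoff relation by arbitrary behavior strategies.
\end{definition}
The alliance and the relation may depend on the game, and the action sets may have any finite sizes.
Clearly $k_{\mathrm{ZD}}\leq k_{\mathrm{all}}$.

\section{Realization of ZD alliances without shared randomness}
\label{sec:realization}
If an alliance is regarded as one player, the criterion of Ref. \cite{Ued2022b} applies to it.
The resulting strategy may require a common coin.
For example, a non-trivial lottery between two joint actions differing in several coordinates is not a product distribution.
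The one-dimensional construction of Ref. \cite{Ued2023} removes this requirement, if two joint actions are taken to be neighbors when they differ for exactly one ally.

\begin{theorem}
\label{thm:realization}
Let $B$ be not identically zero.
An alliance $C$ is a ZD alliance controlling $B$ if and only if there are two different joint actions $\overline{x},\underline{x}\in A_C$ with
\begin{align}
 B(\overline{x},a_O)\geq 0\geq B(\underline{x},a_O)\quad(\forall a_O\in A_O).
 \label{eq:sign}
\end{align}
In that case, the strategies can be chosen so that after each action profile at most one ally may change her action.
\end{theorem}

\begin{proof}
If Eq. (\ref{eq:ZD}) holds, then $c$ is not constant.
A minimizer $\overline{x}$ and a maximizer $\underline{x}$ of $c$ satisfy Eq. (\ref{eq:sign}).

Conversely, assume Eq. (\ref{eq:sign}).
Let $d$ be the Hamming distance on $A_C$, and put
\begin{align}
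 u(x):=\frac{d(x,\overline{x})}{d(x,\overline{x})+d(x,\underline{x})}.
\end{align}
We claim that each $x\neq\underline{x}$ has a neighbor $x^{\uparrow}$ with $u(x^\uparrow)>u(x)$.
Suppose first that some $i$ satisfies $x_i\neq\underline{x}_i$ and $\overline{x}_i\neq\underline{x}_i$.
Replacing $x_i$ by $\underline{x}_i$ lowers $d(x,\underline{x})$, while $d(x,\overline{x})$ does not decrease and is positive afterwards.
So $u$ increases.
If there is no such $i$, then $d(x,\overline{x})=e+h$, where $e:=d(x,\underline{x})\geq1$ and $h:=d(\overline{x},\underline{x})\geq1$.
Correcting one coordinate in which $x$ differs from $\underline{x}$ lowers both distances by one, and this increases $u=\frac12+\frac{h}{2(2e+h)}$.
This proves the claim.
By symmetry, each $x\neq\overline{x}$ has a neighbor $x^\downarrow$ with $u(x^\downarrow)<u(x)$.

Let the previous profile be $\bm{a}'=(x,a'_O)$.
If $B(\bm{a}')=0$, the allies repeat $x$.
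If $B(\bm{a}')>0$, then $x\neq\underline{x}$, and we put $x^*:=x^\uparrow$.
If $B(\bm{a}')<0$, then $x\neq\overline{x}$, and we put $x^*:=x^\downarrow$.
In the last two cases, the one ally whose action differs between $x$ and $x^*$ makes that change with probability
\begin{align}
 \frac{B(\bm{a}')}{W\left[u(x^*)-u(x)\right]},
\end{align}
and otherwise repeats her action.
All other allies repeat theirs.
These numbers are positive, and they are at most one for a sufficiently large constant $W$.
Since only one ally randomizes, the rule is a product of memory-one strategies.
It satisfies Eq. (\ref{eq:ZD}) with $c=Wu$.
\end{proof}

We also record the calculation behind the two-player theorem of Ref. \cite{Ued2023}.
Let $f(x,y)=F(x)-G(y)$ be non-constant, with $\osc F\geq\osc G$.
Then a maximizer $\overline{x}$ and a minimizer $\underline{x}$ of $F$ are different.
With $\rho:=(\max F+\min F-\max G-\min G)/2$, we have
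\begin{align}
 f(\overline{x},y)-\rho\geq\frac{\osc F-\osc G}{2}\geq 0,\qquad f(\underline{x},y)-\rho\leq-\frac{\osc F-\osc G}{2}\leq0
 \label{eq:additive}
\end{align}
for all $y$.

\section{Existence of ZD alliances}
\label{sec:existence}
\subsection{Main result}
The first step is to show that disjoint groups of players cannot all have a large effect on a function of low order.
The following lemma is a version of the bound of Nisan and Szegedy on block sensitivity \cite{NisSze1994}; see Ref. \cite{FHKL2016} for bounded real functions.

\begin{lemma}
\label{lem:blocks}
Let $f:\mathcal{A}\to\mathbb{R}$ have order at most $r$, let $\bm{a}\in\mathcal{A}$, and let $O_1,\dots,O_m\subseteq\mathcal{N}$ be pairwise disjoint.
If $\bm{a}^b$ agrees with $\bm{a}$ outside $O_b$ for each $b$, then
\begin{align}
 \left|\sum_{b=1}^m\left[f(\bm{a}^b)-f(\bm{a})\right]\right|\leq r^2\osc f.
\end{align}
\end{lemma}

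\begin{proof}
Starting from $\bm{a}$, replace the actions of $O_b$ by those in $\bm{a}^b$ with probability $p$, independently for each $b$.
Let $g(p)$ be the expectation of $f$ at the resulting profile.
Each summand of $f$ involves at most $r$ of the sets $O_b$, so $g$ is a polynomial of degree at most $r$.
Moreover, $\min f\leq g\leq\max f$ on $[0,1]$, and $g'(0)=\sum_b[f(\bm{a}^b)-f(\bm{a})]$.
Markov's inequality states that a polynomial of degree at most $r$ bounded by $1$ in absolute value on $[-1,1]$ has derivative bounded by $r^2$ there \cite{BorErd1995}.
After an affine change of variable and of values, it gives $|g'(0)|\leq r^2\osc f$.
\end{proof}

The next theorem applies to any non-constant linear combination of payoffs of order at most $r$, whether or not the game has a potential.

\begin{theorem}
\label{thm:existence}
Let $f:\mathcal{A}\to\mathbb{R}$ be non-constant and of order at most $r$, and let $0<\eta\leq1$.
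Let $O_1,\dots,O_m$ be pairwise disjoint non-empty proper subsets of $\mathcal{N}$.
Then, with fewer than $2r^2/\eta$ exceptions, each index $b$ has the following property.
There is a non-empty closed interval $I_b$ of length at least $(1-\eta)\osc f$ such that $\mathcal{N}\setminus O_b$ is a ZD alliance controlling $f-\rho$ for every $\rho\in I_b$.
\end{theorem}

\begin{proof}
Let $\overline{\bm{a}}$ maximize $f$ and let $\underline{\bm{a}}$ minimize $f$.
With $C_b:=\mathcal{N}\setminus O_b$, define the non-negative numbers
\begin{align}
 \delta_b^+&:=\max f-\min_{y\in A_{O_b}}f\left(\overline{a}_{C_b},y\right),\nonumber\\
 \delta_b^-&:=\max_{y\in A_{O_b}}f\left(\underline{a}_{C_b},y\right)-\min f.
\end{align}
Applying Lemma \ref{lem:blocks} at $\overline{\bm{a}}$ and at $\underline{\bm{a}}$ gives
\begin{align}
 \sum_{b=1}^m\left(\delta_b^++\delta_b^-\right)\leq2r^2\osc f.
\end{align}
Hence fewer than $2r^2/\eta$ indices satisfy $\delta_b^++\delta_b^->\eta\osc f$.

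For any other index, $I_b:=[\min f+\delta_b^-,\ \max f-\delta_b^+]$ is non-empty and has the required length.
For $\rho\in I_b$, the joint actions $\overline{a}_{C_b}$ and $\underline{a}_{C_b}$ satisfy Eq. (\ref{eq:sign}) with $B=f-\rho$.
They are different, since otherwise Eq. (\ref{eq:sign}) would give $\max f=\rho=\min f$.
Theorem \ref{thm:realization} completes the proof.
\end{proof}

For $1\leq k<N$, we may average over random families of $\lfloor N/k\rfloor$ disjoint sets of size $k$.
The proportion of exceptional sets among all sets of size $k$ is then less than $2r^2/(\eta\lfloor N/k\rfloor)$.
So when $k$ is much smaller than $N/r^2$, almost every alliance with $k$ outsiders can fix $f$ at almost any level in its range.

For potential games we obtain the following lower bounds.

\begin{theorem}
\label{thm:lower}
For $2\leq r\leq N$,
\begin{align}
 k_{\mathrm{ZD}}(N,r)\geq\max\left\{1,\left\lfloor\frac{N}{2r^2}\right\rfloor\right\},\qquad k_{\mathrm{ZD}}(N,2)\geq\left\lfloor\frac{N}{2}\right\rfloor.
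\end{align}
\end{theorem}

\begin{proof}
Fix a non-degenerate $r$-body potential game.
We prove three bounds separately.
\begin{enumerate}[(i)]
\item Suppose that $k:=\lfloor N/(2r^2)\rfloor\geq1$.
Take $2r^2$ disjoint sets of size $k$, and apply Theorem \ref{thm:existence} with $f=s_1$ and $\eta=1$.
At least one of the sets is not exceptional, and its complement is a ZD alliance with $k$ outsiders.

\item Put $R:=\mathcal{N}\setminus\{1,2\}$.
In $f:=s_1-s_2$, all interaction potentials containing both $1$ and $2$ cancel.
Therefore $f=F(a_1,a_R)-G(a_2,a_R)$.
Suppose that $f$ is non-constant in $(a_1,a_2)$ for some fixed $a_R$.
Exchanging players $1$ and $2$ if necessary, assume $\osc F(\cdot,a_R)\geq\osc G(\cdot,a_R)$.
Then Eq. (\ref{eq:additive}) provides two different joint actions of $\{1\}\cup R$ satisfying Eq. (\ref{eq:sign}) for $B=f-\rho$.
If there is no such $a_R$, then $f$ is a non-constant function of $a_R$ alone, and its maximizer and minimizer provide such joint actions for any $\rho\in[\min f,\max f]$.
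In both cases Theorem \ref{thm:realization} gives a ZD alliance with one outsider.

\item Let $r=2$.
Split $\mathcal{N}$ into non-empty teams $C_1$ and $C_2$, and put
\begin{align}
 f:=\sum_{j\in C_1}s_j-\sum_{j\in C_2}s_j.
\end{align}
The potential of each pair with one member in each team cancels.
So $f=F(a_{C_1})-G(a_{C_2})$, and $f$ is not constant.
By Eq. (\ref{eq:additive}), applied to $f$ or to $-f$, one of the teams is a ZD alliance.
Taking teams of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ gives the last bound. \qedhere
\end{enumerate}
\end{proof}

\subsection{Congestion games}
In a congestion game, player $j$ chooses a set $a_j$ of resources.
For each chosen resource $e$ she pays $c_e(1+n_e)$, where $n_e$ is the number of other users of $e$.
Suppose that every $c_e$ is a polynomial of degree at most $q$.
We can write $c_e(1+n)=\sum_{l=0}^q\gamma_{e,l}\binom{n}{l}$.
Then Eq. (\ref{eq:Ui}) holds with
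\begin{align}
 \phi_S(a_S)=-\sum_e\gamma_{e,|S|-1}\prod_{i\in S}\mathbb{I}(e\in a_i)\quad(1\leq|S|\leq q+1)
\end{align}
and all other potentials zero, where $\mathbb{I}$ is the indicator function.

By Theorem \ref{thm:existence}, however the users are divided into $2(q+1)^2$ non-empty groups, one group can be left out while the rest fix the long-run total cost.
For affine costs, part (iii) above shows more: for any division into two teams, one team can fix the difference between the total costs of the teams.
Neither statement depends on the number of resources or on the sets available to each player.

\section{Non-existence of smaller alliances}
\label{sec:nonexistence}
\subsection{Main result}
We now show that the factor $r^2$ cannot be improved, whichever allies, relation and behavior strategies are chosen.
The construction uses elections of low order in which every small group of voters can overturn the result.
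The following lemma is proved in Section \ref{subsec:voting}.

\begin{lemma}
\label{lem:election}
Let $n,M,\kappa$ be positive integers with $3n/M^2\leq\kappa\leq n$.
\begin{enumerate}[(i)]
\item There is a function $f$ of order at most $2M-1$ on a product of $n$ finite sets with the following property.
For every set $K$ of $\kappa$ coordinates, every $\epsilon\in\{\pm1\}$, and all values of the other coordinates, some values of the coordinates in $K$ give $\epsilon f\geq2/9$.
\item If $\kappa\geq2$, there is a function $f$ of order at most $4M-2$ on a product of $n$ finite sets with the following property.
For every such $K$ and $\epsilon$, and every product distribution of the other coordinates, some deterministic values of the coordinates in $K$ give $\epsilon\,\mathbb{E}[f]\geq1/9$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:upper}
For $2\leq r\leq N$,
\begin{align}
 k_{\mathrm{all}}(N,r)&\leq\left\lfloor N/2\right\rfloor,\label{eq:up1}\\
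 k_{\mathrm{ZD}}(N,r)&\leq\left\lceil 18N/r^2\right\rceil,\label{eq:up2}\\
 k_{\mathrm{all}}(N,r)&\leq\max\left\{2,\left\lceil 72N/r^2\right\rceil\right\}.\label{eq:up3}
\end{align}
\end{theorem}

\begin{proof}
\emph{An obstruction to control.}
We say that $O\subseteq\mathcal{N}$ \emph{overrules mixed actions} if, for every product distribution on $A_{\mathcal{N}\setminus O}$ and every $\bm{\epsilon}\in\{\pm1\}^N$, some $a_O\in A_O$ gives
\begin{align}
 \epsilon_j\,\mathbb{E}[s_j]\geq\frac19\quad(\forall j\in\mathcal{N}).
 \label{eq:overrule}
\end{align}
We say that $O$ \emph{overrules pure actions} if this holds for every point mass.
If some set, possibly $\mathcal{N}$ itself, has either property, then every non-zero combination of payoffs takes both signs.
The game is then non-degenerate.

Let $C=\mathcal{N}\setminus O$ be an alliance and $B$ a payoff relation.
Replacing $B$ by $-B$ if necessary, assume $\alpha_0\geq0$.
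Choose $\bm{\epsilon}$ with $\alpha_j=\epsilon_j|\alpha_j|$.
Then Eq. (\ref{eq:overrule}) implies
\begin{align}
 \mathbb{E}[B]\geq\frac19\sum_{j=1}^N|\alpha_j|>0.
 \label{eq:gap}
\end{align}
If $O$ overrules pure actions, no $\underline{x}$ satisfies Eq. (\ref{eq:sign}), so $C$ is not a ZD alliance controlling $B$.
If $O$ overrules mixed actions, fix any behavior strategies of the allies.
After each history they prescribe a product distribution, and the outsiders can answer with the corresponding $a_O$.
This defines pure strategies of the outsiders for which Eq. (\ref{eq:gap}) holds in every round.
Hence $C$ does not enforce $B$.

\emph{Externalities as interaction potentials.}
Let $j\notin S$, and let $g$ be a function of $a_S$.
Adding $g$ to $\phi_{S\cup\{j\}}$ and $-g$ to $\phi_S$ adds $g$ to $s_j$ and changes no other payoff.
Consequently, a game is an $r$-body potential game whenever each $s_j$ is the sum of a function of $a_j$ and a function of order at most $r-1$ of the other actions.

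\emph{Proof of Eq. (\ref{eq:up1}).}
Let player $l$ choose $a_l=(a_{l,1},\dots,a_{l,N})\in\{\pm1\}^N$, and let $s_j:=\sum_{l=1}^N a_{l,j}$.
This is a $2$-body potential game.
If $|O|>N/2$ and every member of $O$ plays $\bm{\epsilon}$, then $\epsilon_js_j\geq1$ for all $j$, whatever the other players do.
So every such $O$ overrules mixed actions.

\emph{Games built from elections.}
Put $n:=N-1$, and let $f$ be a function from Lemma \ref{lem:election}.
We hold one election for each player $j$, in which the voters are the other $n$ players.
An action of player $l$ is a list of messages $(m_{l,j})_{j\neq l}$, one for each election in which she votes.
The payoffs are
\begin{align}
 s_j:=f\left((m_{l,j})_{l\neq j}\right).
 \label{eq:game}
\end{align}
If $f$ has order at most $r-1$, this is an $r$-body potential game.

Let $|O|\geq\kappa+1$.
For each $j$, choose a set $K_j\subseteq O\setminus\{j\}$ of size $\kappa$, and fix the messages of the remaining outsiders in election $j$ arbitrarily.
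When the players outside $O$ randomize independently, their messages in election $j$ are independent.
Since different elections use different components of the actions, we can apply Lemma \ref{lem:election} to $K_j$ and $\epsilon_j$ for all $j$ at once.
Thus $O$ overrules pure actions in case (i), and mixed actions in case (ii).
It follows that $k_{\mathrm{ZD}}\leq\kappa$ and $k_{\mathrm{all}}\leq\kappa$, respectively.

\emph{Proof of Eq. (\ref{eq:up2}).}
For $r\leq6$ the bound follows from Eq. (\ref{eq:up1}).
For $r\geq7$, use case (i) with
\begin{align}
 M:=\left\lfloor\frac r2\right\rfloor\geq\frac{3r}{7},\qquad\kappa:=\left\lceil\frac{3n}{M^2}\right\rceil.
\end{align}
Then $2M-1\leq r-1$, $\kappa\leq n$, and $3/M^2\leq18/r^2$.

\emph{Proof of Eq. (\ref{eq:up3}).}
For $r\leq12$ the bound follows from Eq. (\ref{eq:up1}).
For $r\geq13$, use case (ii) with
\begin{align}
 M:=\left\lfloor\frac{r+1}{4}\right\rfloor\geq\frac{11r}{52},\qquad\kappa:=\max\left\{2,\left\lceil\frac{3n}{M^2}\right\rceil\right\}.
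\end{align}
Then $4M-2\leq r-1$, $\kappa\leq n$, and $3/M^2\leq72/r^2$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove Eq. (\ref{eq:law}) and the exact values
\begin{align}
 k_{\mathrm{ZD}}(N,2)=k_{\mathrm{all}}(N,2)=\left\lfloor\frac N2\right\rfloor,\qquad k_{\mathrm{ZD}}(N,r)=1\quad\left(r^2\geq18N\right).
\end{align}

We remark that the obstruction is robust.
Eq. (\ref{eq:gap}) keeps the time average a fixed distance from zero, so it also excludes arbitrarily accurate approximate enforcement.
Furthermore, a positive gap remains after any change of the payoffs by less than $1/9$ in the maximum norm.
Although $s_j$ does not depend on $a_j$ in Eq. (\ref{eq:game}), we may therefore add a small multiple of any $r$-body potential game with the same action sets.
The counterexamples thus contain an open set of $r$-body potential games, including games with non-constant $\Phi$ and non-constant $\phi_{\{j\}}$.

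\subsection{Rank-weighted voting}
\label{subsec:voting}
The idea is to rank the voters by labels which can always be outbid, and to give most of the weight to the top ranks.
A polynomial weight of degree about $M$ can be concentrated on the top fraction $1/M^2$ of the voters.

\begin{proof}[Proof of Lemma \ref{lem:election}]
\emph{Labels.}
A tournament is a finite set in which, of any two distinct elements, exactly one beats the other.
For every $H$ there is a tournament in which each set of at most $H$ elements is beaten by a common element outside that set \cite{Erd1963}.
Put $h:=18n^3$, and let $V$ be such a tournament for $H=nh$.
We call its elements labels.

\emph{Weights.}
For $0\leq t\leq n$, write $t=n\sin^2\theta$ with $0\leq\theta\leq\pi/2$.
Consider the Fej\'er kernel
\begin{align}
 P(t):=\frac{1}{M^2}\sum_{p,q=1}^M\cos\left(2(p-q)\theta\right)=\left(\frac{\sin M\theta}{M\sin\theta}\right)^2,
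\end{align}
where $P(0)=1$.
It is a polynomial of degree $M-1$ in $\cos2\theta=1-2t/n$, and hence in $t$.
Put $\tau:=n/M^2$, so that $\kappa\geq3\tau$.
The two expressions give $0\leq P\leq1$ and $P(t)\leq\tau/t$ for $t>0$.
Using $|\sin l\theta|\leq|l|\sin\theta$ for integers $l$, we also obtain
\begin{align}
 P(t)\geq1-\frac{2\sin^2\theta}{M^2}\sum_{p,q=1}^M(p-q)^2=1-\frac{M^2-1}{3}\sin^2\theta\geq1-\frac{t}{3\tau}.
\end{align}
Therefore $Q:=P^2$ has degree $2M-2$, satisfies $Q(0)=1$, and obeys
\begin{align}
 \left(\max\left\{0,1-\frac{t}{3\tau}\right\}\right)^2\leq Q(t)\leq\min\left\{1,\frac{\tau^2}{t^2}\right\}\quad(0<t\leq n).
 \label{eq:Q}
\end{align}

\emph{The election.}
Each voter $i\in\{1,\dots,n\}$ either abstains or casts a ballot $(v_i,\sigma_i)\in V\times\{\pm1\}$.
Among the voters who cast ballots, $l$ \emph{outranks} $i$ if $v_l$ beats $v_i$, or if $v_l=v_i$ and $l<i$.
This relation is again a tournament.
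Let the rank $t_i$ be the number of voters who outrank $i$, and define
\begin{align}
 F:=\sum_{i\text{ casts a ballot}}\sigma_iQ(t_i).
\end{align}
We have $|F|\leq n$.
The rank $t_i$ is a sum of indicators, each depending on voter $i$ and one other voter.
Expanding $Q(t_i)$ shows that $F$ has order at most $1+(2M-2)=2M-1$.

We claim the following.
\begin{quote}
$(*)$ If the $\kappa$ voters in $K$ cast $(w,\epsilon)$, and $w$ beats the label on every other ballot, then $\epsilon F\geq2/9$.
\end{quote}
The voters in $K$ have ranks $0,\dots,\kappa-1$.
The lower bound in Eq. (\ref{eq:Q}) is non-increasing in $t$, and its integral over $[0,\kappa]$ equals $\tau$.
Together with $Q(0)=1$, this gives
\begin{align}
 \sum_{t=0}^{\kappa-1}Q(t)\geq\max\{1,\tau\}.
 \label{eq:top}
\end{align}

Now list the other voters who cast ballots in non-decreasing order of rank, and number them $0,1,2,\dots$.
Among voters $0,\dots,l$ of this list, a voter is outranked by $l/2$ of the others on average.
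Each of them is also outranked by all of $K$.
Hence voter $l$ of the list has rank at least $\kappa+l/2$.
By Eq. (\ref{eq:Q}), the total weight of these voters is at most
\begin{align}
 \sum_{l=0}^\infty\frac{\tau^2}{(\kappa+l/2)^2}\leq\frac{\tau^2}{\kappa^2}+\frac{2\tau^2}{\kappa}\leq\frac19+\frac{2\tau}{3}\leq\frac79\max\{1,\tau\}.
 \label{eq:rest}
\end{align}
Eqs. (\ref{eq:top}) and (\ref{eq:rest}) prove $(*)$.

\emph{Part (i).}
Take $f=F$.
The voters outside $K$ use at most $n$ labels, so some $w$ beats all of them, and $(*)$ applies.

\emph{Part (ii).}
A randomly chosen label cannot always be outbid in advance, so we require each ballot to be seconded.
The message of voter $i$ is now $(v_i,\sigma_i,\pi_i)$, where $\pi_i\neq i$ is the name of another voter.
It counts as the ballot $(v_i,\sigma_i)$ if $v_{\pi_i}=v_i$, and as an abstention otherwise.
Let $f$ be the resulting value of $F$.

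Consider a summand of $F$ which depends on a set $S$ of at most $2M-1$ voters.
Split it into a sum according to the values of $(\pi_i)_{i\in S}$.
Each resulting term depends only on the messages of $S$ and of the at most $|S|$ voters named.
Thus $f$ has order at most $4M-2$.

Fix a product distribution of the messages outside $K$.
Call a label \emph{heavy} if some voter outside $K$ chooses it with probability at least $1/h$, and \emph{light} otherwise.
There are at most $nh$ heavy labels, so there is a light label $w$ which beats all of them.
Let each voter in $K$ send the label $w$, the sign $\epsilon$, and the name of another voter in $K$.
This is possible because $\kappa\geq2$, and all these ballots count.

Let $E$ be the event that some voter outside $K$ chooses $w$, or that two voters outside $K$ choose the same light label.
By independence, two given voters choose the same light label with probability at most $1/h$.
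Therefore
\begin{align}
 \Pr(E)\leq\frac{n}{h}+\binom n2\frac1h\leq\frac{n^2}{h}=\frac{1}{18n}.
\end{align}
If $E$ does not occur, every counted ballot outside $K$ is seconded by another voter outside $K$, and so carries a heavy label.
Then $(*)$ gives $\epsilon f\geq2/9$.
Since $|f|\leq n$ always,
\begin{align}
 \epsilon\,\mathbb{E}[f]\geq\frac29-\left(n+\frac29\right)\Pr(E)\geq\frac29-\frac{2n}{18n}=\frac19.
\end{align}
This completes the proof.
\end{proof}

\section{Existence of ZD strategies of a single player}
\label{sec:single}
By Eq. (\ref{eq:up1}), for every $N\geq3$ there is a $2$-body potential game in which no single player enforces a payoff relation.
One may still hope that the two-player theorem survives on special interaction structures.
We now determine these structures.

Let $\mathcal{H}$ be a family of subsets of $\mathcal{N}$, each with at least two elements.
A \emph{potential game on $\mathcal{H}$} is a game (\ref{eq:Ui}) with $\phi_S=0$ whenever $|S|\geq2$ and $S\notin\mathcal{H}$.
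A player is \emph{isolated} if she belongs to no set in $\mathcal{H}$.
Two distinct players are \emph{twins} if they belong to exactly the same sets in $\mathcal{H}$.

\begin{theorem}
\label{thm:single}
The following conditions are equivalent.
\begin{enumerate}[(i)]
\item In every non-degenerate potential game on $\mathcal{H}$, some single player has a ZD strategy controlling a payoff relation.
\item $\mathcal{H}$ has an isolated player or a pair of twins.
\end{enumerate}
\end{theorem}

\begin{proof}
If $j$ is isolated, then $s_j=\phi_{\{j\}}(a_j)$.
If $i$ and $j$ are twins, then $s_i-s_j=\phi_{\{i\}}(a_i)-\phi_{\{j\}}(a_j)$.
In either case, Eq. (\ref{eq:additive}) and Theorem \ref{thm:realization} give (i).

Suppose that (ii) fails.
Let player $i$ choose a sign $x_i$, and a further sign $y_{i,S}$ for each $S\in\mathcal{H}$ containing $i$.
Put $\phi_{\{i\}}:=x_i$ and $\phi_S:=2\prod_{i\in S}y_{i,S}$.
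With $\alpha(S):=\sum_{i\in S}\alpha_i$, we have
\begin{align}
 \sum_i\alpha_is_i=\sum_i\alpha_ix_i+2\sum_{S\in\mathcal{H}}\alpha(S)\prod_{i\in S}y_{i,S},
\end{align}
so the game is non-degenerate.
For any fixed action of player $j$, the other players can give this sum either of the values $\alpha_jx_j\pm R$, where
\begin{align}
 R:=\sum_{i\neq j}|\alpha_i|+2\sum_{S\in\mathcal{H}}|\alpha(S)|.
\end{align}

Assume that $j$ has a ZD strategy controlling a payoff relation with these coefficients.
Then Eq. (\ref{eq:sign}) requires $|\alpha_j|\geq R$, and in particular $\alpha_j\neq0$.
At least one set in $\mathcal{H}$ contains $j$, and every such set $S$ satisfies
\begin{align}
 |\alpha_j|\leq|\alpha(S)|+\sum_{i\in S\setminus\{j\}}|\alpha_i|\leq R.
\end{align}
Both inequalities must be equalities.
The second equality shows that $\alpha(S')=0$ for all $S'\in\mathcal{H}$, and that $S$ contains $U:=\{i\neq j:\alpha_i\neq0\}$.
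The first then shows that $U$ is non-empty, and that all $\alpha_i$ with $i\in U$ have the sign opposite to $\alpha_j$.
Because $\alpha(S')=0$, every $S'\in\mathcal{H}$ which meets $U$ must contain $j$.
Thus $j$ and any member of $U$ are twins, a contradiction.
\end{proof}

For pairwise interactions on a network, condition (ii) says that some connected component has at most two players.
Hence no connected network with three or more players guarantees a ZD strategy for a single player.

\section{Discussion}
\label{sec:discussion}
The upper bound (\ref{eq:up3}) uses the standard assumption that players randomize independently given the history.
A public random device does not affect it, because the outsiders can condition on its output too.
A secret device does, as the next proposition shows.
It combines the minimax theorem with the known method of enforcing a relation by two mixed actions \cite{Bla1956,DimMcA2025}, in the feedback form used in Ref. \cite{Ued2026b}.

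\begin{proposition}
\label{prop:secret}
Split the players of a finite game into two non-empty teams.
Suppose that each team can secretly draw its joint action from any distribution.
Then, for every $f:\mathcal{A}\to\mathbb{R}$, one of the teams enforces $f-v$ for some constant $v$.
\end{proposition}

\begin{proof}
Let $p$ and $q$ range over the distributions of the two teams.
Put $v:=\max_p\min_qf(p,q)$ and $v':=\min_p\max_qf(p,q)$.
If $v'\leq v$, the first team has one distribution guaranteeing $f\geq v$ in expectation, and one guaranteeing $f\leq v$.
If $v'>v$, the minimax theorem gives two such distributions to the second team.

The team which has them keeps the running sum of $f-v$, evaluated in each round at its own distribution and the observed action of the other team.
It uses the first distribution when this sum is non-positive, and the second otherwise.
The sum stays in $[-\osc f,\osc f]$, and its expectation after $T$ rounds is $\sum_{t=1}^T\mathbb{E}[f(\bm{a}^{(t)})-v]$.
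\end{proof}

The game used for Eq. (\ref{eq:up1}) defeats minority alliances even when they correlate.
With secret correlation, the guaranteed number of outsiders is therefore exactly $\lfloor N/2\rfloor$ for every $r\geq2$.
In this worst-case sense, memory changes the number of controllable players by at most a constant factor, whereas a shared secret can raise it from at most two to $\lfloor N/2\rfloor$.
The underlying difference between correlated and independent teams is familiar from team-maxmin equilibria \cite{vSKol1997}.

Among results on alliances, the closest are those of Ref. \cite{HWTN2014}.
They describe the relations available in a given symmetric social dilemma, to allies who use a common strategy or synchronize their actions.
Our results concern all games with a given interaction order, and the allies use different strategies without synchronization.

Several of our tools come from theoretical computer science and combinatorics.
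The power of coalitions over a function of many inputs is the subject of collective coin flipping \cite{BenLin1985}, and the use of Markov's inequality follows Ref. \cite{NisSze1994}.
Finite label sets in which one can always outbid are used in bounded time-stamps \cite{IsrLi1993}.
The election of Section \ref{subsec:voting} was suggested by quantum minimum finding \cite{DurHoy1996}, together with the fact that quantum query algorithms define low-degree polynomials \cite{BBCMW2001}, although the proof uses neither result.

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that, in finite non-degenerate $r$-body potential games, the number of players who are guaranteed to be controllable by the rest is of order $\max\{1,N/r^2\}$.
Independent memory-one strategies attain this order (Theorems \ref{thm:realization} and \ref{thm:lower}), and arbitrary behavior strategies do not exceed it (Theorem \ref{thm:upper}).
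A single ZD player is guaranteed only on structures with an isolated player or twins (Theorem \ref{thm:single}).

Two questions remain.
The first concerns the constants.
For $r\geq3$ our bounds do not in general determine $k_{\mathrm{ZD}}$ or $k_{\mathrm{all}}$ exactly, and we do not know whether the two always coincide.

The second concerns the number of actions.
Theorem \ref{thm:existence} holds for all finite action sets, but the games in Theorem \ref{thm:upper} have action sets which grow rapidly with $N$.
We do not know whether the factor $r^2$ can be improved when every player has only two actions, as in most models of social dilemmas.

\end{document}
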